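# Existence of Observable State Dependent Coefficient Parameterizations for Discrete-Time Nonlinear Systems on Compact Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters built on a state dependent coefficient (SDC) parameterization assume that the pseudo-linear model is observable along trajectories. The parameterization is not unique, and this note asks which systems have at least one that meets the assumption. For a smooth discrete-time system with $n$ states and $p$ outputs on a compact invariant set, these are exactly the zero-state observable systems, with one exception. If $p=1$, $n\notin\{1,2,4,8\}$, and the nonzero equilibria enclose the origin, then no continuous parameterization is observable. No further hypothesis is needed when the set omits the origin. Otherwise, we assume that the eigenvalue $1$ of the linearization has geometric multiplicity less than $p$ and, for $p=1$, that the state map preserves orientation at the origin and has no other zero in the set. The observability horizon is bounded explicitly. An example shows that the observability assumption cannot by itself guarantee convergence of any filter.

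## I. Introduction

An SDC parameterization writes the maps of a nonlinear system as $f(x)=A(x)x$ and $h(x)=H(x)x$, so that linear design methods can be applied [2]. It underlies Riccati-based observers [3], the set-membership filter (SDC-SMF) of Bhattacharjee and Subbarao [1], and a recent moving-horizon estimator [4]. The analyses in [1, Assumption 4] and [4, Definition 1] require the pair $(A(x_k),H(x_k))$ to be observable over a fixed horizon along trajectories. This is a property of the chosen matrices. When it fails, the designer needs to know whether another choice would succeed.

The freedom in the choice has been studied from several directions. Controllability of an SDC model is known to differ from controllability of the system [5], and numerical methods for selecting a parameterization are given in [6], [7]. The closest existence results are those of Liang and Lin [8] and Lin, Vandewalle, and Liang [9]. They decide, at one state at a time, whether some SDC matrix gives a frozen pair that is observable or stabilizable. A filter needs more. The matrices must depend regularly on the state, and the rank condition couples their values at successive states. We know of no earlier solution of this global problem.

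This note makes three contributions.

1. We characterize the systems that have an observable SDC parameterization on a compact invariant set, under a nondegeneracy assumption that is vacuous if the set omits the origin (Theorem 2). The conditions are zero-state observability and the absence of one topological obstruction. When they hold, the parameterization can be taken smooth, with an explicit horizon.
2. The obstruction occurs only for a single output and $n\notin\{1,2,4,8\}$ (Theorem 1). It also decides when frozen observability can be achieved smoothly on a compact set where the output does not vanish (Corollary 1). Conditions imposed at one state at a time cannot detect it.
3. We give a system that satisfies Assumptions 1–4 of [1] but has no convergent estimator, even locally (Proposition 5).

Vector bundle obstructions for families of linear systems go back to work on canonical forms, such as Hazewinkel's [10]. Our perturbation step adapts the general position method of delay embedding theory, including its separate treatment of short periodic orbits [11], [12].

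Section II formulates the problem and develops the tools. Section III proves the characterization. Section IV returns to the SDC-SMF, Section V contains examples, and Section VI concludes.

*Notation.* Vector norms are Euclidean, and $B_\delta$ is the open ball of radius $\delta$ about the origin. Stacked matrices are written $[A;H]$. For $x\ne0$, put $u(x)=x/\|x\|$ and $\Pi(x)=I-u(x)u(x)^T$. A subscript $+$ means evaluation at $f(x)$. A compact set $K\not\ni0$ *encloses the origin* if the origin lies in a bounded component of $\mathbb R^n\setminus K$.

## II. Preliminaries and Problem Formulation

The system under study is
$$x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$, and bounded noises $w_k,v_k$.

**Assumption 1.** The map $F=[f;h]$ is of class $C^t$ on $\mathbb R^n$, $2\le t\le\infty$, and $F(0)=0$. The set $\mathbb D\subset\mathbb R^n$ is compact, and $f(\mathbb D)\subseteq\mathbb D$.

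Write $DF(0)=[A_0;H_0]$. An *SDC pair* on a set $K$ is a continuous matrix function $M=[A;H]$ with $M(x)x=F(x)$ on $K$. If $0\in K$, we require $M(0)=DF(0)$, which is automatic when the origin is an interior point. A pair is *smooth* if it is an SDC pair of class $C^{t-1}$ on $\mathbb R^n$. The *radial pair* used in [1] is smooth:
$$M^r(x)=[A^r(x);H^r(x)]=\int_0^1DF(\lambda x)\,d\lambda .$$

Unless noise is mentioned, $x_k=f^k(x)$. Let $\mathcal O_N(x)$ be the matrix with block rows
$$H(x_k)A(x_{k-1})\cdots A(x_0),\qquad 0\le k<N.$$
The pair is *$N$-observable* on a set if $\mathcal O_N(x)$ has rank $n$ for every $x$ in that set. It is *observable* there if this holds for some $N$.

The system is *zero-state observable* on $\mathbb D$ with index $\nu$ if both of the following hold:

- For every nonzero $x\in\mathbb D$, the outputs $h(x_0),\dots,h(x_{\nu-1})$ are not all zero.
- If $0\in\mathbb D$, then $(A_0,H_0)$ is observable.

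**Assumption 2.** If $0\in\mathbb D$, then:

- 2.1) $\dim\ker(A_0-I)<p$.
- 2.2) If also $p=1$, then $\det A_0>0$ and $f(x)\ne0$ on $\mathbb D\setminus\{0\}$.

Condition 2.1 holds whenever $1$ is not an eigenvalue of $A_0$. Condition 2.2 holds whenever $f$ is obtained by exact sampling of a flow. Let
$$\mathbb F=\{x\in\mathbb D\setminus\{0\}:f(x)=x\}.$$
For $p=1$, condition 2.1 makes $\mathbb F$ compact.

**Remark 1.** The rank condition of [1] is imposed along noisy trajectories, which include the noise-free ones. Conversely, suppose that a smooth pair is $N$-observable on $\mathbb D$. By compactness, there is an $\eta>0$ such that the rank condition holds uniformly along every trajectory of (1) that has $\|w_k\|\le\eta$ and stays within $\eta$ of $\mathbb D$. Our definition is therefore the small-noise form of that condition.

### A. Objective and Basic Tools

The objective is to decide, from $f$ and $h$ alone, whether an observable SDC pair exists on $\mathbb D$. Full-rank conditions on compact sets survive small uniform perturbations. By the next result, it suffices to construct a continuous pair.

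**Proposition 1.** Every SDC pair $M$ on a compact set $K$ is a uniform limit on $K$ of smooth SDC pairs.

*Proof.* For $z\in K\setminus\{0\}$, the function
$$M^r(x)+(M(z)-M^r(z))\Pi(x)$$
is a $C^{t-1}$ SDC pair near $z$. It equals $M(z)$ at $z$, because $(M(z)-M^r(z))z=0$. Near the origin and off $K$, use $M^r$. The constraint $M(x)x=F(x)$ is affine, so a sufficiently fine partition of unity gives the approximation. ∎

**Proposition 2** (Bott and Milnor [13], [14])**.** If a real vector bundle of rank $n$ over $S^n$ has nonzero $n$th Stiefel–Whitney class, then $n\in\{1,2,4,8\}$.

We also use Borsuk's homotopy extension theorem in the following form: a null-homotopic map from a closed subset of $\mathbb R^n$ into a manifold extends continuously to $\mathbb R^n$.

### B. An SDC Pair Away from the Origin

The SDC constraint prescribes $M(x)$ only on the line through $x$. We place a separate, rapidly decaying system on $x^\perp$.

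Let $n\ge2$, $\Lambda=\operatorname{diag}(1,\dots,n)$, and $e=(1,\dots,1)^T/\sqrt n$. Given a continuous $T:\mathbb R^n\setminus\{0\}\to SO(n)$, put $S=T_+^{-1}\Lambda T$. For $0<\epsilon\le1$, and wherever $x$ and $f(x)$ are nonzero, define
$$A=\frac{f(x)x^T}{\|x\|^2}+\epsilon\,\Pi_+S\Pi,\qquad H=\frac{h(x)x^T}{\|x\|^2}+G.\tag{2}$$
The first row of $G$ is $u_+^TS\Pi$. If $p\ge2$, its second row is $e^T\Pi$. Any other rows are zero.

This is an SDC pair, and $[A;H]$ has full column rank for *any* invertible $S$. Indeed, let $\xi=\alpha x+\zeta$ with $\zeta\perp x$. If $A\xi=0$, then $\alpha=0$ and $\Pi_+S\zeta=0$. If also $H\xi=0$, then $u_+^TS\zeta=0$, so $\zeta=0$.

**Proposition 3.** Let Assumption 1 hold, and let the system be zero-state observable with index $\nu$. Let $K\subseteq\mathbb D$ be compact, with $x\ne0$ and $f(x)\ne0$ on $K$. Suppose that one of the following holds:

- (a) $p\ge2$.
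- (b) $p=1$ and $n\in\{2,4,8\}$.
- (c) $p=1$, $n\ge3$, and the fixed points of $f$ in $K$ do not enclose the origin.

Then $T$ and $\epsilon$ can be chosen so that (2) is $(\nu+2n)$-observable on $K_\infty=\{x:x_k\in K\text{ for all }k\ge0\}$.

*Proof.* *Step 1: Choice of $T$.* In case (a), take $T=I$. In the other cases we arrange that
$$x,f(x)\in K\quad\Longrightarrow\quad Tu=e\ \text{ at $x$ or at $f(x)$}.\tag{3}$$

In case (b), identify $\mathbb R^n$ with the complex numbers, quaternions, or octonions. Let $T(x)$ be left multiplication by the conjugate of $u(x)$, followed by a fixed rotation taking $1$ to $e$. Then $Tu=e$ everywhere.

In case (c), choose a smooth path $\gamma:[0,1]\to\mathbb R^n$ that starts at the origin, avoids the fixed points in $K$, and ends outside a closed ball $\bar B_\rho\supseteq K$. For small $a,b\in\mathbb R^n$, let $\Gamma$ be the path $\gamma(s)+a+sb$. It still avoids those fixed points and ends outside $\bar B_\rho$, and the segment $[0,a]$ misses $K$.

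Suppose that $x\in K\cap\Gamma$ and $f(x)\in\Gamma$. Then
$$x=\gamma(s)+a+sb,\qquad f(x)=\gamma(s')+a+s'b,\qquad s\ne s'.$$
These equations express $(a,b)\in\mathbb R^{2n}$ as a $C^1$ function of $(x,s,s')$. Since $n+2<2n$, such $(a,b)$ form a null set. Choose $(a,b)$ outside it. By compactness, $\Gamma$ has an open neighborhood $U$ such that no $x\in K\cap U$ has $f(x)\in U$.

The map $u$ is null-homotopic on $K\setminus U$. To see this, use $u(x-c)$ with $c$ moving along $[0,a]$ and $\Gamma$ to the endpoint $c_1$, and then use $u(sx-c_1)$ with $s$ decreasing to zero. Lift this homotopy, starting from its constant end, through the bundle $SO(n)\to S^{n-1}$, $T\mapsto T^{-1}e$. This gives a null-homotopic $T$ on $K\setminus U$ with $Tu=e$. Its extension to $\mathbb R^n$ satisfies (3).

*Step 2: The transverse system.* For $x\in K_\infty$ and $\zeta_0\perp x$, let
$$\zeta_{k+1}=\Pi(x_{k+1})S(x_k)\zeta_k.$$
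Suppose that $G(x_k)\zeta_k=0$ for $k<2n$. The first row of $G$ measures the component that the projection discards. Hence $\zeta_{k+1}=S(x_k)\zeta_k$ for these $k$, and
$$T(x_k)\zeta_k=\Lambda^kT(x)\zeta_0,\qquad k\le2n.$$
It follows that $e^T\Lambda^kT(x)\zeta_0=0$ for at least $n$ values of $k$. In case (a), this comes from the second row of $G$. Otherwise, it comes from $\zeta_k\perp x_k$ and (3).

A nontrivial combination of $1^k,\dots,n^k$ has at most $n-1$ real zeros $k$, by Rolle's theorem and induction. Thus $\zeta_0=0$.

*Step 3: Separation of scales.* The output of (2) from the initial vector $\alpha x+\zeta_0$ is
$$\alpha h(x_k)+\epsilon^kG(x_k)\zeta_k.$$
Suppose that it vanishes for $k<2n+\nu$. The first $2n$ equations, Step 2, and compactness of $K_\infty$ give
$$\|\zeta_0\|\le C_1\epsilon^{1-2n}|\alpha|.$$
The last $\nu$ equations and zero-state observability at $x_{2n}\in K$ give
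$$|\alpha|\le C_2\epsilon^{2n}\|\zeta_0\|.$$
The constants do not depend on $x$ or $\epsilon$. If $C_1C_2\epsilon<1$, then $\alpha=0$ and $\zeta_0=0$. ∎

### C. Reduction to Short Periodic Orbits

Formula (2) is singular at the origin, and repairing it may destroy observability. The next result restores observability by a small perturbation. Let $\mathbb P_\delta$ be the union of the periodic orbits in $\mathbb D$ that have period less than $2n$ and miss $B_\delta$. This set is compact and invariant.

**Proposition 4.** Let Assumption 1 and condition 2.1 hold, with $n\ge2$ and $0\in\mathbb D$. Let the system be zero-state observable with index $\nu$. For all sufficiently small $\delta>0$, the following is true. If some SDC pair has full column rank on $\mathbb D$ and is $(\nu+2n)$-observable on $\mathbb P_\delta$, then some smooth pair is $N$-observable on $\mathbb D$, where $N=\max\{\nu+4n,2n^2\}$.

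*Proof.* *Step 1: Periodic points near the origin.* Since $(A_0,H_0)$ is observable, every complex eigenspace of $A_0$ has dimension at most $p$. Summing over the $q$th roots of unity and using condition 2.1 gives
$$d_q:=\dim\ker(A_0^q-I)<qp.$$
Apply the implicit function theorem to $n-d_q$ components of $f^q(x)-x$ that have independent gradients at zero. The solutions of $f^q(x)=x$ near zero then lie in a $C^1$ manifold $P_q$ of dimension $d_q$. Take $\delta$ so small that this holds in $B_\delta$ for all $q<2n$.

*Step 2: General position.* By Proposition 1, the given pair $M$ may be assumed smooth. Consider the smooth SDC pairs
$$M_\Theta(x)=M(x)+\Theta(x)\big(\|x\|^2I-xx^T\big),$$
where $\Theta$ ranges over the polynomial matrices of degree less than $2n$. For small $\Theta$, both rank hypotheses remain true.

A *chain* of length $L\le2n$ and rank $r$, with $1\le r<n$, consists of a point $x$ with $x_0,\dots,x_{L-1}$ distinct, and $r$-dimensional subspaces $W_0,\dots,W_L\subset\mathbb R^n$, such that
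$$x_k\notin W_k,\qquad M_\Theta(x_k)W_k\subseteq W_{k+1}\times\{0\},\qquad k<L.\tag{4}$$

In Grassmannian charts, the inclusions are $Lr(n-r+p)$ equations of class $C^1$, and their derivative in $\Theta$ is surjective. Indeed, the values $\Theta(x_k)$ can be interpolated independently, and $\|x_k\|^2I-x_kx_k^T$ is injective on $W_k$. Therefore, if the equations outnumber the parameters describing $x$ and the $W_k$, the solution manifold has smaller dimension than the space of $\Theta$. Its projection to that space is then a null set.

This applies to two kinds of chain.

- (i) $L=2n$ and $r=1$. There are $n+(2n+1)(n-1)$ parameters and $2n(n-1+p)$ equations. The excess is $2n(p-1)+1>0$.
- (ii) $L=q<2n$, $x\in P_q$, and $W_q=W_0$. There are $d_q+qr(n-r)$ parameters. The excess is $qrp-d_q>0$.

Fix a small $\Theta$ that admits neither kind, and write $M_\Theta=[A;H]$.

*Step 3: Observability.* Suppose that $\mathcal O_N(x)\xi_0=0$ with $x\in\mathbb D$ and $\xi_0\ne0$. Put $\xi_{k+1}=A(x_k)\xi_k$. Full column rank gives $\xi_k\ne0$ for $k\le N$.

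For $k<2n$, we have $x_k\ne0$, because $(A_0,H_0)$ is observable. We also have $x_k\notin\mathbb R\xi_k$, since otherwise $\nu$ consecutive outputs from $x_k$ would vanish. If $x_0,\dots,x_{2n-1}$ were distinct, the lines $\mathbb R\xi_k$ would form a chain of kind (i).

Thus some $x_j$ is periodic with least period $q$, where $j+q<2n$. Its orbit is not in $\mathbb P_\delta$, because $N-j\ge\nu+2n$. The orbit therefore has a point in $B_\delta\cap P_q$.

Since $N-j\ge nq$, the Cayley–Hamilton theorem for the transition matrix over one period shows that the output from $\xi_j$ vanishes forever. At each point $x_k$ of the cycle, let $W_k$ be the space of vectors whose output vanishes forever. The matrix $A(x_k)$ maps $W_k$ injectively into $W_{k+1}$, so these spaces have a common dimension $r\ge1$. Zero-state observability gives $x_k\notin W_k$. Starting the cycle at its point in $P_q$ produces a chain of kind (ii), a contradiction. ∎

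## III. Main Results

We begin with the obstruction. It involves no dynamics.

**Theorem 1.** Let a compact set $K$ enclose the origin. Let $A:K\to\mathbb R^{n\times n}$ and $H:K\to\mathbb R^{1\times n}$ be continuous. Suppose that, for every $x\in K$, the pair $(A(x),H(x))$ is observable and $H(x)x\ne0$. Then $n\in\{1,2,4,8\}$.

*Proof.* Let $R(x)$ have the rows
$$\frac{H}{Hx},\qquad HA^j-\frac{HA^jx}{Hx}\,H\quad(1\le j<n).$$
It arises from the Kalman matrix by invertible row operations. Hence it is invertible, and $R(x)x=e_1$, the first coordinate vector.

Extend $R$ continuously off $K$, and add $(e_1-R(x)x)x^T/\|x\|^2$ to the extension. Both properties then hold on an open neighborhood $V$ of $K$ with $0\notin V$.

Let $\Omega$ be the bounded component of $\mathbb R^n\setminus K$ that contains the origin. Since $\partial\Omega\subseteq K$, the open sets
$$U_1=\Omega\cup V,\qquad U_2=(S^n\setminus\bar\Omega)\cup V$$
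cover $S^n=\mathbb R^n\cup\{\infty\}$, and their intersection is $V$. Glue the trivial rank-$n$ bundles over $U_1$ and $U_2$ by $R$.

The maps $x\mapsto x$ on $U_1$ and $x\mapsto e_1$ on $U_2$ define a section. Its only zero is the origin, and that zero is nondegenerate. The $n$th Stiefel–Whitney class counts such zeros modulo two, so it is nonzero. Proposition 2 applies. ∎

The next theorem shows that this is the only obstruction beyond zero-state observability.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

1. Some SDC pair is observable on $\mathbb D$.
2. Some smooth SDC pair is observable on $\mathbb D$.
3. The system is zero-state observable on $\mathbb D$, and at least one of the following holds: $p\ge2$; $n\in\{1,2,4,8\}$; $\mathbb F$ does not enclose the origin.

If statement 3 holds with index $\nu$, the horizon in statement 2 can be taken to be
$$N=\begin{cases}\nu+2n,&0\notin\mathbb D,\\ \max\{\nu+4n,\,2n^2\},&0\in\mathbb D.\end{cases}$$

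*Proof.* Statement 2 clearly implies statement 1.

Assume statement 1. Every SDC pair satisfies
$$\mathcal O_N(x)x=[h(x_0);\dots;h(x_{N-1})].$$
At an equilibrium, including the origin, $\mathcal O_N(x)$ is a Kalman matrix of $(A(x),H(x))$. The system is therefore zero-state observable. In particular, $h\ne0$ on $\mathbb F$. For $p=1$, Theorem 1 with $K=\mathbb F$ gives the rest of statement 3.

Now assume statement 3. If $n=1$, the same identity shows that the radial pair is $\nu$-observable. Let $n\ge2$. If $0\notin\mathbb D$, apply Proposition 3 with $K=\mathbb D$, and then Proposition 1. If $0\in\mathbb D$, it remains to construct, for small $\delta$, the pair required by Proposition 4.

*Case $p=1$.* Take $\delta$ so small that $\det A^r>0$ on $\bar B_\delta$. Apply Proposition 3 with $K=\mathbb D\setminus B_\delta$, and note that $\mathbb P_\delta\subseteq K_\infty$. By condition 2.2, formula (2) is defined on $(\mathbb D\cup\bar B_\delta)\setminus\{0\}$.

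On $\bar B_\delta$, there is a homotopy $E_s$ of invertible matrix functions from $A^r$ to $I$. On the punctured ball,
$$T(E_s(x)x)^{-1}\Lambda T(x)$$
deforms $S$ into the positive definite matrix $T^{-1}\Lambda T$. Thus $S$ is homotopic there, through invertible matrices, to $I$ and hence to $A^r$. Run this homotopy as $\|x\|$ decreases from $\delta$ to $\delta/2$. This leaves $S$ unchanged on $K$ and makes $S=A^r$ for $0<\|x\|\le\delta/2$. The pair $M$ given by (2) still has full column rank.

Replace $M$ by $\chi M^r+(1-\chi)M$, where $\chi$ is a continuous function with values in $[0,1]$, equal to one near the origin and to zero outside $B_{\delta/2}$. For $0<\|x\|\le\delta/2$, the new matrix $A$ satisfies
$$\Pi_+A=\big(\chi+(1-\chi)\epsilon\big)\Pi_+A^r.$$
The right side has kernel $\mathbb Rx$, and $Ax=f(x)\ne0$. Hence $A$ is invertible there, and the new pair has the required properties.

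*Case $p\ge2$.* Apply Proposition 3 with $K=\mathbb P_\delta$ and $T=I$. Formula (2) is of class $C^t$ near a compact neighborhood $K'$ of $\mathbb P_\delta$ on which $x$ and $f(x)$ are nonzero. It takes values in the connected manifold $\mathcal V$ of $(n+p)\times n$ matrices of full column rank.

We claim that this map $K'\to\mathcal V$ is null-homotopic. The rank argument after (2) uses only $A$ and the first row of $G$. Without leaving $\mathcal V$, we may therefore shrink the $h$ term and the other rows of $G$ to zero, deform $\|f\|/\|x\|$ and $\epsilon$ to $1$, and deform $\Lambda$ to $I$. Apart from zero rows, the result is
$$\begin{bmatrix}u_+u^T+\Pi_+\Pi\\ u_+^T\Pi\end{bmatrix}=Q(u_+)Q(u)\begin{bmatrix}I\\0\end{bmatrix},$$
where $Q(z)$ is the reflection of $\mathbb R^{n+1}$ in the hyperplane orthogonal to $[z;-1]$. Shrinking both arguments of $Q$ to zero proves the claim.

The radial pair takes values in $\mathcal V$ on a small closed ball about the origin, disjoint from $K'$, because $(A_0,H_0)$ is observable. Homotopy extension and smoothing now give a $C^1$ map $M':\mathbb R^n\to\mathcal V$ that equals (2) near $\mathbb P_\delta$ and $M^r$ near the origin.

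It remains to restore the SDC constraint. Put $F'(x)=M'(x)x$. This map agrees with $F$ near $\mathbb P_\delta\cup\{0\}$. Neither map vanishes on $\mathbb D\setminus\{0\}$; for $F$, this follows from zero-state observability.

Since $n+1<n+p$, some nonzero vector $b$ lies outside the images of the $C^1$ maps $(s,x)\mapsto sF(x)$ and $(s,x)\mapsto sF'(x)$. The complement of the ray $[0,\infty)b$ is contractible. It therefore carries a continuous invertible matrix function $R(z)$ with first column $z$. Define
$$M(x)=R(F(x))\,R(F'(x))^{-1}M'(x),\qquad x\in\mathbb D\setminus\{0\}.$$
This matrix has full column rank and satisfies $M(x)x=F(x)$. It equals $M'$ near $\mathbb P_\delta\cup\{0\}$, so it extends over the origin and is the required pair. ∎

**Remark 2.** For $p=1$ and $n\ge3$, the topological condition holds in several common situations. If $h$ is linear, then zero-state observability makes $\mathbb F$ miss a hyperplane through the origin. If $\mathbb F$ is finite, or if distinct equilibria have distinct outputs, then $\mathbb F$ is homeomorphic to a subset of $\mathbb R$. A set of dimension at most $n-2$ cannot separate $\mathbb R^n$ [15].

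The theorem also applies to the frozen pairs studied in [8], [9]. No invariant set is needed, and $f$ may equally be a continuous-time vector field.

**Corollary 1.** Let $F$ be as in Assumption 1, and let $h\ne0$ on a compact set $K$. A smooth SDC pair with $(A(x),H(x))$ observable at every $x\in K$ exists if and only if $p\ge2$, or $n\in\{1,2,4,8\}$, or $K$ does not enclose the origin.

*Proof.* Necessity is Theorem 1. For sufficiency, apply Theorem 2 with the identity as state map, output $h$, and $\mathbb D=K$. This gives a pair $(A',H)$, observable at each point of $K$, with $A'x=x$ and $Hx=h$. On $K$, put
$$A=A'+\frac{(f(x)-x)h(x)^T}{\|h(x)\|^2}\,H.$$
Then $Ax=f(x)$, and output injection preserves observability. Apply Proposition 1. ∎

## IV. Theoretical Implications for the SDC-SMF

Zero-state observability distinguishes each state from the origin, whereas estimation must distinguish states from one another. By Theorem 2, the existence of an observable SDC pair does not supply the second property. The gap remains for the radial pair with constant $H$, which is the setting of [1, Section IV].

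**Proposition 5.** There is a smooth planar system with linear output and bounded trajectories whose radial pair satisfies the rank condition with $N=2$ along every state sequence, and which has an equilibrium $\bar x$ with the following properties.

1. Without noise, no estimator converges for all initial states in an ellipsoid centered at $\bar x$, however small.
2. For any positive bound on $\|w_k\|$, every estimator has worst-case error at least $1/2$ for all large $k$, even if $x_0=\bar x$ is known.

*Proof.* Choose bounded smooth functions $\varphi_1,\varphi_2$ that vanish at zero. Require $\varphi_1'(0)\ne0$ and $\varphi_1(s)\ne0$ for $s\ne0$. On $[1,2]$, require $\varphi_1(s)=1$ and $\varphi_2(s)=s$. Put
$$f(s_1,s_2)=(\varphi_1(s_2),\varphi_2(s_2)),\qquad h(s_1,s_2)=s_1.$$
Trajectories are bounded because $f$ is bounded. The radial pair has $H=[1\ \ 0]$ and
$$\mathcal O_2=\operatorname{diag}\big(1,\varphi_1(s_2)/s_2\big),$$
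where the quotient is $\varphi_1'(0)$ at $s_2=0$. This matrix is always invertible.

Every point of $\{1\}\times[1,2]$ is an equilibrium with output $1$. This proves the first property for $\bar x=(1,3/2)$. Arbitrarily small noise can move the state from $\bar x$ to either endpoint without changing the output, which proves the second. ∎

Thus the convergence and small-error properties sketched in [1, Section IV] do not follow from Assumptions 1–4 of that paper. The convergence argument there also invokes an inequality $\beta\le\lambda/(2\delta g)$, in its notation. That inequality should be read as an additional small-gain hypothesis.

## V. Examples

In all three examples, $\mathbb D=\bar B_1$, the matrix $D$ is diagonal with distinct entries $d_i$, and
$$h(x)=c^Tx+\|x\|^2,$$
where $\|c\|<1/2$ and $c$ has no zero entry. Up to a constant, this is the squared range to the point $-c/2$. It is positive on the unit sphere.

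### A. Dependence on the Dimension

Let $0<d_i<1$ and
$$f(x)=x-(1-\|x\|^2)Dx.\tag{5}$$
Assumptions 1 and 2 hold, and $\mathbb F$ is the unit sphere.

The pair $(I-D,c^T)$ is observable, so the first $n$ outputs are not all zero on some punctured ball about the origin. Every nonzero orbit in $B_1$ enters that punctured ball, and $h>0$ on the sphere. Compactness gives a finite index $\nu$.

By Theorem 2, this cubic system has an observable SDC pair if and only if $n\in\{1,2,4,8\}$.

### B. Condition 2.2 Cannot Be Omitted

Take (5) with $n=2$ and $D=\operatorname{diag}(3/2,1/4)$. Condition 2.1 holds. However, $f$ has two further zeros $z_\pm=(\pm1/\sqrt3,0)$, at both of which $\det Df>0$ and $h>0$. A nonzero orbit can reach the origin only through $z_\pm$, so the system is again zero-state observable.

Suppose that an observable pair exists. Let $J$ be rotation by $\pi/2$, and put
$$m=H\operatorname{adj}A,\qquad\psi=(\det A,\ mJf).$$
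Up to sign, the entries of $(m,\det A)$ are the maximal minors of $[A;H]$, so they never all vanish. Also $mf=h\det A$, and $\det A_0\ne0$. Hence the zeros of $\psi$ in $\mathbb D$ are exactly $z_\pm$.

Near these points, $\psi=[m/h;\,mJ]f$. The determinant of this matrix factor is $-\|m\|^2/h<0$. Therefore $\psi$ has degree $-2$ on the unit circle.

On that circle, use the basis $(x,Jx)$ to write
$$A=\begin{bmatrix}1&b\\0&d\end{bmatrix},\qquad H=[h\ \ g].$$
Then $\psi=(d,\,g-hb)$, and observability says that $\psi_2-g\psi_1\ne0$. The nonvanishing homotopy $(\psi_1,\psi_2-sg\psi_1)$, $0\le s\le1$, shows that the degree is zero. This is a contradiction.

### C. A Robust Obstruction for an Observable System

Let $f(x)=(I-D)x$, where $\lambda_i=1-d_i\in(0,1)$ and the $2n$ numbers $\lambda_i,\lambda_i^2$ are distinct. From the initial state $(s_1,\dots,s_n)$, the noise-free output is
$$y_k=\sum_i\big(c_is_i\lambda_i^k+s_i^2\lambda_i^{2k}\big).$$
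By Vandermonde inversion, the state is a linear function of the first $2n$ outputs. Theorem 2 provides an observable pair, which tolerates small noise by Remark 1.

Now let $n\notin\{1,2,4,8\}$. By Theorem 1, every SDC pair has an unobservable frozen value at some point $x$ of the unit sphere. If the admissible noises include a ball about zero of radius greater than $\max_i d_i$, then $w_k=Dx$ holds the state at $x$. Along this trajectory, the rank condition fails for every horizon.

The argument uses only $h\ne0$ and a strict bound on $\|x-f(x)\|$ on the sphere. It therefore survives small perturbations of $f$ and $h$.

## VI. Conclusion

On a compact invariant set, and under Assumption 2 when that set contains the origin, an observable SDC parameterization exists exactly for the zero-state observable systems, with one exception. The exception consists of single-output systems, in dimensions other than $1,2,4,8$, whose equilibria enclose the origin. SDC observability alone does not guarantee that a state estimator can converge.

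The case $\dim\ker(A_0-I)=p$ with $0\in\mathbb D$ is not settled here, nor is the classification of single-output systems that violate condition 2.2. The smallest possible horizon, and whether $H$ can be kept constant for linear outputs, also remain open.
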